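\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Info}{\mathrm{I}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\MSF}{\operatorname{MSF}}
\newcommand{\tv}[1]{\left\|#1\right\|}

\title{Connectivity Needs $\Omega(\log\log n)$ Rounds of\\ Broadcast Congested Clique with Logarithmic Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that deciding whether a graph is connected takes $\Omega(\log\log n)$ rounds in the broadcast congested clique with $O(\log n)$-bit messages, even with public randomness and error probability $1/3$.

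In this model each of $n$ nodes knows its incident edges and, in every round, sends one message which all nodes receive. If a node may send a different message to each recipient, then $O(1)$ rounds suffice even for the \emph{Minimum Spanning Tree} (MST) problem, as shown by Jurdzi\'nski and Nowicki [SODA 2018].

More generally, we show that an $r$-round connectivity algorithm with messages of $B\ge\log n$ bits must have $B\ge(\log^3 n)/2^{O(r)}$. Hence, with public randomness, the optimal bandwidth is $\Theta(\log^3 n)$ for \emph{every} constant number of rounds. The sketches of Ahn, Guha and McGregor attain it in one round. The lower bounds of Nelson and Yu [SODA 2019] and of Yu [SODA 2021] apply to one round only. Our proof hides a whole graph from the first round of an algorithm, and then merges that round with the next one.

We also give a randomized algorithm which finds an MST in $O(\log^{2/3}n)$ broadcast rounds with $O(\log n)$-bit messages, with high probability. This improves on the $O(\log n)$ rounds of Bor\r{u}vka's algorithm.
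\end{abstract}

\section{Introduction}

In the congested clique, the $n$ nodes of an input graph work in synchronous rounds, and every node can reach every other node directly. At the start, a node knows only its own edges. The model has two versions. In the \emph{unicast} version, a node may send a different $O(\log n)$-bit message to each node in a round. In the \emph{broadcast} version \cite{DKO14}, it sends a single $O(\log n)$-bit message, and everybody receives it. The broadcast version is also the model of multi-round distributed graph sketching.

Jurdzi\'nski and Nowicki \cite{JN18} solved connectivity and MST in $O(1)$ unicast rounds. A spanning forest can be written with $O(n\log n)$ bits, which is what one broadcast round carries. It is therefore natural to ask whether $O(1)$ broadcast rounds are enough as well. The usual lower bound method, which splits the nodes between two players, cannot exclude this, since one player can send the other a spanning forest of the edges it knows. We show that the answer is nevertheless negative.

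\subsection{Related work}

In the unicast version, the round complexity of MST went from $O(\log\log n)$ \cite{LPPP05} through $O(\log\log\log n)$ \cite{HPPSS15} and $O(\log^*n)$ \cite{GP16} to $O(1)$ \cite{JN18}. Nowicki \cite{Now21} later obtained $O(1)$ rounds deterministically.

In the broadcast version with $O(\log n)$-bit messages, Bor\r{u}vka's algorithm finds an MST in $O(\log n)$ rounds. The absence of a faster algorithm is pointed out in \cite{JN18}. Connected components can be found in $O(\log n/\log\log n)$ rounds \cite{JN17}. Longer messages reduce the number of rounds. Montealegre and Todinca \cite{MT16} decide connectivity deterministically in $O(r)$ rounds with $O(n^{1/r}\log n)$-bit messages. With public randomness, the linear sketches of Ahn, Guha and McGregor \cite{AGM12} need one round and $O(\log^3n)$ bits.

For one round, $\Omega(\log^3n)$ bits are necessary, even on average over the nodes. Nelson and Yu \cite{NY19} proved this for spanning forest, and Yu \cite{Yu21} proved it for connectivity. Robinson and Tan \cite{RT26} gave polynomial one-round bounds for exponentially small error. For many rounds and $B$-bit messages, Pai and Pemmaraju \cite{PP20} proved that $\Omega((\log n)/B)$ rounds are needed for deterministic connectivity and for randomized connected components. This bound is constant at the standard bandwidth. To our knowledge, no published result excludes even a two-round randomized connectivity algorithm with $O(\log n)$-bit messages.

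Bounds of $\Omega(\log\log n)$ rounds are known for maximal independent set and maximal matching \cite{AKZ22}. They hold for any polylogarithmic bandwidth. A proof for connectivity has to be of a different kind, as it must stop working at $\Theta(\log^3n)$ bits.

\subsection{Our results}

The main result is a trade-off between rounds and bandwidth.

\begin{theorem}\label{t:lower}
There is a constant $C$ such that the following holds for all $n\ge2$, $r\ge1$ and $B\ge\log n$. If an $r$-round algorithm in the broadcast congested clique with bandwidth $B$ and public randomness decides connectivity of every $n$-node graph with error probability at most $1/3$, then
\[
B\ \ge\ \frac{\log^3n}{C^r}.
\]
\end{theorem}

Thus any constant number of rounds saves at most a constant factor over the one-round sketches of \cite{AGM12}. For every fixed $\varepsilon>0$, bandwidth $O(\log^{3-\varepsilon}n)$ forces $\Omega(\log\log n)$ rounds. The bound extends to other problems which \cite{JN18} solves in $O(1)$ unicast rounds.

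\begin{corollary}\label{c:other}
Theorem~\ref{t:lower} holds, with a larger constant $C$, for $s$-$t$ connectivity, bipartiteness, spanning forest and MST. For the last two problems, it holds even if each node has to output only its own edges of the solution.
\end{corollary}

Our second result is a sub-logarithmic MST algorithm at the standard bandwidth. It does not match the lower bound.

\begin{theorem}\label{t:upper}
In the broadcast congested clique with bandwidth $O(\log n)$, the minimum spanning forest of a graph with $O(\log n)$-bit weights can be made known to all nodes in $O(\log^{2/3}n)$ rounds, with high probability. The algorithm uses private randomness and polynomial local computation.
\end{theorem}

\subsection{Preliminaries}

We write $[p]=\{1,\dots,p\}$, and $\log$ is the binary logarithm. An event holds \emph{with high probability} (whp) if its probability is at least $1-n^{-c}$, where the constant $c$ can be made as large as desired.

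\subsubsection{The model}

The nodes have IDs $1,\dots,n$. Each node knows $n$, its ID, the IDs of its neighbours and the weights of its edges. In a round with \emph{bandwidth} $B$, every node broadcasts a string of $B$ bits. In the lower bound, local computation is unrestricted.

The answer to a decision problem is a function of the messages and the public random bits. If instead the nodes compute their answers using also their inputs, they can broadcast them in one more round. This affects only the constant $C$.

\subsubsection{Probability and information}

We write $\law(T\mid Y)$ for the distribution of $T$ given $Y$, and $\tv{P-P'}$ for total variation distance. Mutual information is denoted by $\Info$. All our random variables take finitely many values.

\begin{fact}\label{f:info}
\emph{(i)} Let $V_1,\dots,V_m$ be independent given $Y$. Let $S_k$ be a function of $(Y,V_k)$, and let $T$ be a $\lambda$-bit random variable. Then $\sum_k\Info(V_k;T\mid Y,S_1,\dots,S_m)\le\lambda$.

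\emph{(ii)} For any $V,T,Y$ we have $\E\tv{\law(T\mid Y,V)-\law(T\mid Y)}\le\sqrt{\Info(V;T\mid Y)}$.
\end{fact}

\begin{proof}
The $V_k$ remain independent given $(Y,S_1,\dots,S_m)$. So the sum in (i) is at most the conditional information between $(V_1,\dots,V_m)$ and $T$, which is at most $\lambda$. Part (ii) follows from the inequalities of Pinsker and Jensen.
\end{proof}

\subsubsection{Minimum spanning forests}

Ties between weights are broken by IDs, so we assume that the weights $w(e)$ are distinct. An edge set $E$ then has a unique minimum spanning forest $\MSF(E)$. An edge of $E$ is outside $\MSF(E)$ iff its ends are joined by a walk of lighter edges of $E$. If $\MSF(E)\subseteq E'\subseteq E$, then $\MSF(E')=\MSF(E)$. In particular, $\MSF(E_1\cup E_2)=\MSF(E_1\cup\MSF(E_2))$.

\section{High-level description of our solution}

\paragraph{Lower bound: merging rounds.}
We embed a graph on $h$ nodes in a graph on $h^{O(1)}$ nodes, preserving the answer. The embedded nodes are called \emph{hubs}. As in the round elimination arguments of \cite{ANRW15,AKZ22}, we show that the first round is almost independent of the embedded graph. Its messages can then be drawn with public random bits.

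To hide the edges of a hub, we give it many additional neighbours. These must not connect it to other hubs, so they form a private cluster. Once the cluster is identified, one can add up the linear sketches of its members and obtain a sketch of the hidden edges. Messages which were useless when sent can thus become useful later. For this reason we do not discard the first round, but merge it with the second. Each hub samples a cluster consistent with the publicly drawn messages, and describes it with about as many bits as its first message had. The first message grows additively with each merge. We can continue as long as it is shorter than $\frac12\log^3h$ bits.

\paragraph{Lower bound: masking.}
It remains to prevent the summation of sketches in the first round, together with any non-linear substitute for it. We use \emph{decoys}. A decoy has private leaves, and its other neighbours lie either all in the cluster of a hub or all in a part of the graph shared by everybody. This is essentially the block from Yu's one-round bound \cite{Yu21}. With short messages, a polynomially small fraction of the decoys fail to reveal where they belong. We call them \emph{quiet}.

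In \cite{Yu21}, such failures directly cause an error. Here they serve as a mask. A hub is attached to its cluster in the same way as many decoys would be. If one of these attachments is quiet, then the messages of the cluster look the same as if it were absent. This gives the hub many edges about which only its own message carries information. The hub cannot tell them from its edges in the embedded graph, so its message says almost nothing about the latter.

\paragraph{Minimum Spanning Tree.}
We first reduce MST to a graph of degree $O(s^2\log^4n)$, in $O(\log n/\log s)$ rounds. The reduction follows the idea of \cite{JN17,JN18} of postponing low-degree parts of the graph. To respect weights, it uses clusters in the style of Baswana and Sen \cite{BS07}. We then solve graphs of degree $\Delta$ in $O(\log\Delta\,(\log\Delta+\log\log n))$ rounds, by combining the sampling of Karger, Klein and Tarjan \cite{KKT95} with the reconstruction of sparse graphs of Becker et al.\ \cite{BMNRST11}. The two costs balance at $\log s=\log^{1/3}n$.

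\section{Lower bound for connectivity}

A graph is \emph{two-terminal} if every node has a path to node $1$ or to node $2$. Such a graph is connected iff there is a path between nodes $1$ and $2$.

An \emph{$(r,L,B)$-algorithm} is a deterministic connectivity algorithm with $r$ rounds, bandwidth $L$ in the first round, and bandwidth $B$ in the others. For $r=0$ it gives a fixed answer. The theorem follows from the next lemma.

\begin{lemma}\label{l:merge}
Let $h=2^\ell$, where the integer $\ell$ exceeds a sufficiently large absolute constant. For every distribution $\mu$ on two-terminal graphs with $h$ nodes, there is a distribution $\mu^+$ on two-terminal graphs with $h^{720}$ nodes which has the following property. If $r\ge1$, $L\le\ell^3/2$, and some $(r,L,B)$-algorithm has error $\epsilon$ on $\mu^+$, then some $(r-1,\,L+B+2\ell,\,B)$-algorithm has error at most $\epsilon+4/h$ on $\mu$.
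\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Suppose that $\log n\le B<(\log^3n)/C^r$. Put $\ell_0=\lfloor(\log n)/720^r\rfloor$, $\ell_j=720^j\ell_0$ and $h_j=2^{\ell_j}$. Our assumption gives $\log^2n>C^r$. So, for a large enough $C$, the number $\ell_0$ exceeds any required constant, and
\[
\frac{\ell_0^3}{2}\ \ge\ \frac{\log^3n}{16\cdot720^{3r}}\ \ge\ (r+1)B.
\]

Define $\mu_0$ on $h_0$ nodes as follows. Node $1$ is adjacent to the nodes $3,\dots,h_0$, and the edge $\{1,2\}$ is present with probability $1/2$. Let $\mu_{j+1}=\mu_j^+$.

As $h_r\le n$, the given algorithm can be run on graphs with $h_r$ nodes. We attach the missing nodes as leaves to node $1$, and everybody simulates them. Fixing the random bits gives an $(r,B,B)$-algorithm with error at most $1/3$ on $\mu_r$.

Apply Lemma~\ref{l:merge} $r$ times. This is allowed, because the bandwidth of the first round at each application is at most $rB+2\sum_{j<r}\ell_j\le rB+\log n\le\ell_0^3/2$. We obtain a fixed answer whose error on $\mu_0$ is at most $1/3+8/h_0<1/2$. This is a contradiction.
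\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:other}]
The proof above uses only two-terminal graphs, so it applies to $s$-$t$ connectivity.

For bipartiteness, let each node $v$ simulate two nodes $(v,0)$ and $(v,1)$. Join $(u,0)$ with $(v,1)$ whenever $u=v$ or $uv$ is an edge, and join $(1,0)$ with $(2,0)$. The new graph has an odd cycle iff there is a path between nodes $1$ and $2$. The reduction doubles the bandwidth and the number of nodes. An isolated node handles odd $n$.

Given a spanning forest, the nodes broadcast their degrees in it, which decides connectivity in one more round. For MST, give weight $1$ to edges and weight $2$ to non-edges. In one more round, each node reports whether it has a tree edge of weight $2$.
\end{proof}

In the rest of this section we prove Lemma~\ref{l:merge}. All estimates assume that $\ell$ is large.

\subsection{The hard distribution}

We use the following parameters, with no attempt to optimize the exponents:
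\[
K=\ell^2,\qquad Q=h^{12},\qquad \kappa=h^{47},\qquad a=h^{103},\qquad b=h^{160},\qquad N=h^{720}.
\]
Define $d_0>d_1>\dots>d_{K-1}$ by $d_{K-1}=h^{20}$ and $d_t=\lceil e^{1/\ell}d_{t+1}\rceil$. Let $D=d_0+1$. Then $D\le e^\ell(h^{20}+K)+1\le h^{22}$. The elements of $[D]$ are called \emph{ports}.

The graph is built from five kinds of \emph{objects}, which receive independent random \emph{labels}. The labels of \emph{hubs}, \emph{connectors} and \emph{decoys} are uniform in $[N]$. The labels of \emph{anchors} and \emph{leaves} are uniform in $[2N]$. An object with a label in $[N]$ becomes the node with that ID. Labels above $N$ are \emph{blank}, and objects with blank labels are left out of the final graph together with their edges.

\paragraph{Tables and rows.}
A \emph{table} is a $D\times a$ array of anchors. A \emph{row} has an \emph{owner}, which is a hub or a decoy, and it is \emph{attached} to a table. It is generated as follows.
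\begin{itemize}
\item Choose $t$ uniformly in $\{0,\dots,K-1\}$, and a uniform set $R\subseteq[D]$ of size $d_t+1$.
\item For each port $i\notin R$, the $i$th entry of the row is a new leaf.
\item For each port $i\in R$, choose a uniform \emph{pointer} $j_i\in[a]$. The $i$th entry of the row is the anchor in position $(i,j_i)$ of the table.
\end{itemize}
The owner is adjacent to all $D$ entries. Their labels form the \emph{vector} of the row, an element of $[2N]^D$.

\paragraph{Gadgets.}
There is one \emph{shared table} $A^*$ in the whole construction. A \emph{gadget} of a hub $v$ consists of a new table $A$ and $b+1$ rows. The \emph{hub row} is owned by $v$ and attached to $A$. Each of the other $b$ rows is owned by a new decoy. It is attached to $A$ or to $A^*$ according to a fair coin.

\paragraph{The graph.}
Draw independent graphs $G_1,\dots,G_b$ from $\mu$, called \emph{copies}, and a uniform index $k^*\in[b]$. The nodes of the copies are the hubs, and the edges of the copies are kept. Every hub $v$ gets $Q$ gadgets and one connector. The connector is adjacent to $v$ and to all anchors in the $Q$ new tables of these gadgets.

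Finally, we add the nodes with IDs $1$ and $2$. Node $2$ is adjacent only to the connector of the second node of $G_{k^*}$. Node $1$ is adjacent to the connector of the first node of $G_{k^*}$, to the connectors of all hubs in the other copies, and to the anchors of $A^*$. All unused IDs become pendant neighbours of node $1$.

A sample is \emph{degenerate} if two objects have the same label, or some label is $1$ or $2$, or all anchors in the row of some decoy are blank. There are at most $h^{356}$ objects, and a row has more than $h^{20}$ anchors. So a sample is degenerate with probability at most $1/h$. We let $\mu^+$ be the distribution of the resulting graph on $[N]$, where a degenerate sample gives the complete graph.

\begin{fact}\label{f:answer}
A non-degenerate sample gives a two-terminal graph, which is connected iff $G_{k^*}$ is connected.
\end{fact}

\begin{proof}
Take a hub with its connector, its tables, the decoys attached to these tables, and the leaves of the hub and of these decoys. This set is connected. The only edges leaving it are edges of a copy and possibly an edge from the connector to node $1$ or $2$. Contract all such sets. Contract into node $1$ the shared table, its decoys, their leaves and the unused IDs.

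What remains consists of the copies and the nodes $1,2$. All nodes of the copies other than $G_{k^*}$ are adjacent to node $1$. The copy $G_{k^*}$ is joined to nodes $1$ and $2$ through its own first and second node, respectively.
\end{proof}

We split the random choices made in addition to $G_1,\dots,G_b,k^*$ into two parts. The \emph{frame} $Y$ consists of the sets $R$ of all rows and the labels of all objects. The \emph{wiring} $W_v$ of a hub $v$ consists of the coins and pointers in its gadgets. Given $Y$, the wirings, the copies and $k^*$ are mutually independent.

\subsection{Merging two rounds}

Fix an $(r,L,B)$-algorithm with $L\le\ell^3/2$. Note that $L\le h$.

Let $\varphi(y,\Lambda)$ be the first message of node $y$ when its neighbours are the non-blank labels other than $y$ in the list $\Lambda$. For a blank $y$, let it be the all-zero string. The \emph{message of an object} is $\varphi$ applied to its label and to the labels of its neighbours. This is defined for degenerate samples too, and we never condition on non-degeneracy.

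For a gadget $g$, let $Z_g$ consist of the messages of its $b$ decoys and of the anchors of its own table. For a hub $v$, let $S_v$ consist of its message $M_v$ and of $Z_g$ for all its gadgets $g$. Then $S_v$ is a function of $Y$, $W_v$, and the set $U$ of neighbours of $v$ in its copy. We write $\law(S_v\mid Y,U)$ for its distribution over the random wiring, for any set $U$ of other hubs of that copy.

\begin{proposition}\label{p:hub}
If $U$ and $U'$ differ in one element, then
\[
\E_Y\tv{\law(S_v\mid Y,U)-\law(S_v\mid Y,U')}\le h^{-3}.
\]
\end{proposition}

We prove Prop.~\ref{p:hub} in Section~\ref{s:hiding}. First we derive the lemma from it.

Let $S$ be the list of all $S_v$, and let $T$ be the list of messages of the shared table. The tuple $(k^*,Y,S,T)$ determines the whole first round. Indeed, the neighbourhoods of leaves, connectors, unused IDs and nodes $1,2$ depend only on $(k^*,Y)$. Let $V_k$ consist of $G_k$ and the wirings of its hubs. Let $W^*$ consist of the wirings of the hubs of $G_{k^*}$.

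Algorithm~\ref{a:merge} runs on an input $G'$ with $h$ nodes, which play the hubs of the copy $k^*$. All distributions in it refer to the experiment defining $\mu^+$. If a step is undefined, the algorithm acts arbitrarily.

\begin{algorithm}
\caption{MergeRounds \hfill ($G'$ is the input graph)}\label{a:merge}
\begin{algorithmic}[1]
\State Draw $(k^*,Y,S,T)$ with public random bits. Treat the result as the first round.\label{st:public}
\State For each node $v$, publicly draw $2^{L+2\ell}$ independent candidates for $W_v$, from its distribution given $Y$ and the messages $Z_g$ of the gadgets of $v$.
\State Node $v$ takes the first candidate which, with its neighbours in $G'$, produces the message $M_v$.\label{st:reject}
\State Node $v$ broadcasts the index of this candidate and the second-round message of its hub.\label{st:send}
\State Publicly draw $(V_k)_{k\ne k^*}$ from its distribution given $(k^*,Y,S,T,W^*)$.\label{st:others}
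\State Simulate rounds $3,\dots,r$ and return the answer.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{l:merge}]
Step~\ref{st:send} is one round with bandwidth $L+2\ell+B$, after which everybody knows $W^*$. Sending the index of a public sample is the usual rejection sampling method, see e.g.\ \cite{HJMR10}. After step~\ref{st:others}, all nodes of the large graph except the $h$ played hubs have public neighbourhoods. Everybody can compute their messages in rounds $2,\dots,r$. So the algorithm takes $r-1$ rounds. If $r=1$, it answers after step~\ref{st:public}, and the other steps are used only in the analysis.

Let $G'$ have distribution $\mu$. We modify the experiment three times, and each modification moves its distribution by at most $1/h$.

\emph{First}, draw $S$ given $(k^*,Y)$ and $G_{k^*}=G'$, instead of given $Y$ alone. Keep drawing $T$ given $(Y,S)$. Given the frame and the copies, the variables $S_v$ are independent. Two graphs on $h$ nodes differ by at most $h^2$ single changes in the neighbour sets of their nodes. By Prop.~\ref{p:hub}, the distributions of $S$ for any two values of $G_{k^*}$ are at expected distance at most $1/h$. By convexity, the same bound holds when one of the two values is averaged over $\mu$.

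\emph{Second}, allow infinitely many candidates in step~\ref{st:reject}. Condition on $k^*,Y,G'$ and the messages of the gadgets of $v$. After the first modification, $M_v$ equals $m$ with the same probability $p_m$ with which a candidate produces $m$. So the finite list contains no match with probability
\[
\sum_{m\in\{0,1\}^L}p_m(1-p_m)^{2^{L+2\ell}}\le 2^L\cdot2^{-L-2\ell}=h^{-2}.
\]
We sum this over the $h$ nodes. The first match has the distribution of $W_v$ given $Y$, $S_v$ and the neighbours of $v$. Thus $(k^*,Y,S,G',W^*)$ is now distributed as $(k^*,Y,S,V_{k^*})$ in the definition of $\mu^+$.

\emph{Third}, draw $T$ given $(k^*,Y,S,V_{k^*})$, instead of given $(Y,S)$. Since $T$ has $DaL\le h^{126}$ bits, Fact~\ref{f:info}(i) gives
\[
\Info(V_{k^*};T\mid k^*,Y,S)=\frac1b\sum_{k}\Info(V_k;T\mid Y,S)\le h^{-34}.
\]
Fact~\ref{f:info}(ii) bounds the change by $h^{-17}$.

In the definition of $\mu^+$, the variables $V_k$ are independent given $(k^*,Y,S)$, and $T$ is a function of the frame and the wirings. Hence $(V_k)_{k\neq k^*}$ is independent of $G_{k^*}$ given $(k^*,Y,S,T,W^*)$. After the three modifications, step~\ref{st:others} therefore completes an exact sample of the construction, with $G_{k^*}=G'$.

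If this sample is non-degenerate, the simulation is faithful and Fact~\ref{f:answer} applies. So the modified experiment errs with probability at most $\epsilon+1/h$, and Algorithm~\ref{a:merge} errs with probability at most $\epsilon+4/h$. It remains to fix its public random bits.
\end{proof}

\subsection{Hiding the edges of a hub}\label{s:hiding}

Let $f:[2N]^D\to\{0,1\}^L$. For $x\in[2N]^D$ and $R\subseteq[D]$, define
\[
p(x,R)=\Pr\bigl[f(X)=f(x)\ \big|\ X_i=x_i\text{ for all }i\notin R\bigr],
\]
where $X$ is uniform in $[2N]^D$. A non-empty set $J\subseteq R$ is \emph{exposed} for $(x,R)$ if
\[
p(x,R\setminus J)>\kappa^{|J|}\,p(x,R).
\]
In words, for someone who knows the coordinates outside $R$, the message makes the true values on $J$ much more likely than they were. The pair $(x,R)$ is \emph{quiet} if no set is exposed. This is a pointwise form of blockwise density \cite{GLMWZ16}. A row with vector $x$ and set $R$, whose owner has label $y$, is \emph{quiet} if $(x,R)$ is quiet for $f=\varphi(y,\cdot)$. For a hub row, $f(x)$ is the message which the hub would send if it were a decoy with this single row.

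We need two properties of quiet rows. The first says that two vectors which differ in one port are usually quiet together with noticeable probability. A \emph{random twin} is a triple $\theta=(i,X^0,X^1)$, where $i\in[D]$ and $X^0\in[2N]^D$ are uniform and independent, and $X^1$ is obtained from $X^0$ by resampling coordinate $i$. Given $\theta$, choose $t$ uniformly in $\{0,\dots,K-1\}$, and let $R$ be a uniform set of size $d_t+1$ containing $i$. Let $\gamma(\theta)$ be the probability that both $(X^0,R)$ and $(X^1,R)$ are quiet. Note that the same joint distribution of $(i,R)$ arises if we draw $R$ as in a row and then a uniform $i\in R$.

\begin{proposition}\label{p:quiet}
For every $f$, a random twin satisfies $\gamma(\theta)\ge h^{-3}$ with probability at least $1-h^{-16}$.
\end{proposition}

The second property says that a gadget does not reveal the presence of a quiet hub row. Fix a gadget $g$. Let $P_{Y,\omega}$ be the distribution of $Z_g$ given the frame $Y$ and the pointers $\omega$ of the hub row. Let $P_Y^-$ be the distribution of $Z_g$ given $Y$ when the edges of the hub row are removed.

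\begin{proposition}\label{p:mask}
$\E_{Y,\omega}\Bigl[\mathbf 1[\text{the hub row is quiet}]\cdot\tv{P_{Y,\omega}-P_Y^-}\Bigr]\le h^{-16}$.
\end{proposition}

We prove these two propositions and then combine them to prove Prop.~\ref{p:hub}.

\subsubsection{Quiet twins: Proof of Prop.~\ref{p:quiet}}

We search for a suitable $R$ by alternately removing exposed ports and random ports. This method comes from the lower bounds for the universal relation in \cite{KNPWWY17,Yu21}. Here it is run on two vectors at once, and it must preserve the port $i$.

For each pair $(x,R)$ which is not quiet, fix an exposed set $J(x,R)$. Given a twin, start in the state $(t,R)=(0,[D])$ and repeat the following steps.
\begin{enumerate}
\item If both $(X^0,R)$ and $(X^1,R)$ are quiet, stop with \emph{success}. Otherwise let $c\in\{0,1\}$ be the least index such that $(X^c,R)$ is not quiet, and let $J=J(X^c,R)$.
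\item If $t+|J|\ge K$, stop with \emph{overflow}. Otherwise, if $i\in J$, stop with a \emph{hit}.
\item Increase $t$ by $|J|$. Replace $R$ by the union of $\{i\}$ and a uniform $d_t$-element subset of $R\setminus(J\cup\{i\})$.
\end{enumerate}
The last step is possible because the integers $d_t$ are strictly decreasing.

\paragraph{No state is much more likely than under the uniform choice.}
Fix the twin and a state $(t,R^*)$. We claim that from any state $(s,R)$ with $s\le t$, the process visits $(t,R^*)$ with probability at most
\[
\pi_s=\binom{d_s}{d_t}^{-1}\ \prod_{u=s}^{t-1}\frac{d_u}{d_u-d_t}.
\]
We use downward induction on $s$, starting from $\pi_t=1$. Let $s<t$, and suppose that the next step removes an exposed set of size $j$. We may assume that $s+j\le t$. The new set contains $R^*$ with probability at most $\binom{d_{s+j}}{d_t}/\binom{d_s-j}{d_t}$. This probability times $\pi_{s+j}$ is at most $\pi_s$, because $d_s-u\ge d_{s+u}$ gives
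\[
\binom{d_s}{d_t}\Big/\binom{d_s-j}{d_t}
=\prod_{u=0}^{j-1}\frac{d_s-u}{d_s-u-d_t}
\le\prod_{u=0}^{j-1}\frac{d_{s+u}}{d_{s+u}-d_t}.
\]
This proves the claim.

As $d_t/d_u\le e^{-(t-u)/\ell}$, the product in $\pi_0$ is at most
\[
\Gamma:=\prod_{j\ge1}\frac1{1-e^{-j/\ell}}
\le\exp\left(\int_0^\infty-\ln(1-e^{-x/\ell})\,dx\right)
=e^{\pi^2\ell/6}\le h^{2.4}.
\]
The choice in the definition of $\gamma$ gives the state $(t,R^*)$ probability $K^{-1}\binom{d_0}{d_t}^{-1}$. Hence, for each twin and each set $\mathcal E$ of states,
\begin{equation}\label{e:density}
\Pr[\text{the process visits }\mathcal E]\le K\Gamma\cdot\Pr[(t,R)\in\mathcal E],
\end{equation}
where $(t,R)$ on the right is drawn as in the definition of $\gamma$.

\paragraph{A hit is unlikely.}
A hit requires a state in which, for some $c$, the set $J(X^c,R)$ has fewer than $K$ elements and contains $i$. Draw a random twin and then $(t,R)$ as in the definition of $\gamma$. For each fixed $c$, the port $i$ is uniform in $R$ given $(X^c,R)$. So such a state has probability at most $2Kh^{-20}$. Averaging \eqref{e:density} over the twin, we see that a hit has probability at most $2K^2\Gamma h^{-20}\le h^{-17}$.

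\paragraph{Overflow is unlikely.}
Implement step~3 with an independent random ordering of $[D]$ for each value of $t$, by keeping the first $d_t$ available ports. Fix $i$ and these orderings. Each of $X^0,X^1$ is still uniform.

The \emph{record} of a run is the sequence $(J_1,c_1),(J_2,c_2),\dots$ chosen in step~1. It determines the visited sets $R_1,R_2,\dots$, which satisfy $R_{k+1}\subseteq R_k\setminus J_k$. In a run with overflow, $s=\sum_k|J_k|\ge K$. There are at most $(4D)^s$ records with a given $s$. Indeed, we can list their ports, and write for each port its index $c_k$ and whether it is the last one in its set.

Fix a record. For some $c$, the sets $J_k$ with $c_k=c$ have total size at least $s/2$. Fix also a value $m$ of $f(X^c)$. If this record and this value occur, then for every $k$ with $c_k=c$,
\[
\Pr[f(X^c)=m\mid X^c\text{ outside }R_k\setminus J_k]\ >\ \kappa^{|J_k|}\Pr[f(X^c)=m\mid X^c\text{ outside }R_k].
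\]
This inequality is an event determined by the coordinates outside $R_k\setminus J_k$. By Markov's inequality, its probability given the coordinates outside $R_k$ is at most $\kappa^{-|J_k|}$. The sets are nested, so all these events hold together with probability at most $\kappa^{-s/2}\le(8Dh)^{-s}$. Summing over records and values $m$, overflow has probability at most
\[
2^L\sum_{s\ge K}(2h)^{-s}\le2^Lh^{-K}\le2^{-\ell^3/2}.
\]

Altogether, the process fails with probability at most $2h^{-17}$. By Markov's inequality, all twins except a set of measure $4h^{-17}\le h^{-16}$ have success probability at least $1/2$. For these twins, \eqref{e:density} gives $\gamma(\theta)\ge1/(2K\Gamma)\ge h^{-3}$. \qed

\subsubsection{Masking a quiet row: Proof of Prop.~\ref{p:mask}}

We first show that the message of a quiet row does not identify its table. Fix the label $y$ of the owner, the set $R$ and the labels of the leaves. Let $f=\varphi(y,\cdot)$. For a labelled table $A$, let $q_A(m)$ be the probability, over the pointers, that the row attached to $A$ is quiet and its vector $X$ has $f(X)=m$.

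\begin{fact}\label{f:tables}
For independently labelled tables $A$ and $A^*$, we have $\E\sum_m|q_A(m)-q_{A^*}(m)|\le2h^{-17}$.
\end{fact}

\begin{proof}
Let $p_m$ be the probability that $f(X)=m$ when the coordinates in $R$ are uniform. To bound $\E\,q_A(m)^2$, take two independent choices of pointers in the same random table. They agree exactly on a set $J\subseteq R$ with probability at most $a^{-|J|}$. Given this, the two vectors are uniform on $R$, equal on $J$, and independent on $R\setminus J$.

The case $J=\emptyset$ contributes at most $(\E\,q_A(m))^2$. Let $J\neq\emptyset$. The first vector is quiet with message $m$ with probability at most $p_m$. Given any such vector, the second has message $m$ with probability at most $\kappa^{|J|}p_m$, since $J$ is not exposed. Therefore
\[
\operatorname{Var}q_A(m)\le p_m^2\bigl((1+\kappa/a)^D-1\bigr)\le2h^{-34}p_m^2.
\]
It follows that $\E|q_A(m)-q_{A^*}(m)|\le\sqrt{2\operatorname{Var}q_A(m)}\le2h^{-17}p_m$. We sum over $m$.
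\end{proof}

Number the rows of the gadget $0,\dots,b$, where $0$ is the hub row. Consider a modified experiment in which row $0$ is also attached to $A$ or $A^*$ by a fair coin. Let $\Omega_u$ be the coin and the pointers of row $u$. Let $C_u$ consist of the value $\varphi(y_u,X_u)$, where $y_u$ is the label of the owner and $X_u$ is the vector of the row, and of a bit telling whether the row is quiet. Let $H$ be the list of messages of the anchors of $A$. In this proof we restrict $Y$ to the data which affect these variables: the frame of the gadget, and the labels of its hub, of the connector and of $A^*$.

The experiment is symmetric in the $b+1$ rows, and the variables $\Omega_u$ are independent given $Y$. By Fact~\ref{f:info}(i),
\[
\Info(\Omega_0;H\mid Y,C_0,\dots,C_b)\le\frac{DaL}{b+1}\le h^{-34}.
\]
Given $(Y,C_0)$, the variables $C_1,\dots,C_b$ are independent of $\Omega_0$. As $Z_g$ is a function of $(C_1,\dots,C_b,H)$, the chain rule gives $\Info(\Omega_0;Z_g\mid Y,C_0)\le h^{-34}$. Put
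\[
\xi=\tv{\law(Z_g\mid Y,\Omega_0)-\law(Z_g\mid Y,C_0)}.
\]
Let $\xi_A$ and $\xi_{A^*}$ be the expectations of $\xi$ given that row $0$ is attached to $A$ and to $A^*$, respectively. By Fact~\ref{f:info}(ii), $\xi_A+\xi_{A^*}\le2h^{-17}$.

Let $\rho(Y,m)\in[0,1]$ be the distance between $\law(Z_g\mid Y,C_0=(m,\text{quiet}))$ and $P_Y^-$. Set it to $0$ if the condition has probability zero. When row $0$ is attached to $A^*$, it has no effect on $Z_g$, so $\law(Z_g\mid Y,\Omega_0)=P_Y^-$. Hence
\[
\E_Y\sum_mq_{A^*}(m)\rho(Y,m)\le\xi_{A^*},
\]
where $q$ refers to row $0$. When row $0$ is attached to $A$, we are in the original experiment. By the triangle inequality and Fact~\ref{f:tables}, the expectation in Prop.~\ref{p:mask} is at most
\[
\xi_A+\E_Y\sum_mq_A(m)\rho(Y,m)\ \le\ \xi_A+\xi_{A^*}+2h^{-17}\ \le\ h^{-16}.
\]
\qed

\subsubsection{The message of a hub: Proof of Prop.~\ref{p:hub}}

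Let $U'=U\cup\{u\}$ with $u\notin U$, and let $y$ be the label of $v$. Number the gadgets of $v$ by $1,\dots,Q$.

We generate the pointers of the hub row of each gadget $g$ as follows. Choose a uniform port $i_g$ in its set $R_g$. Choose a uniform pointer for every other port of $R_g$, and a uniform ordered pair of distinct pointers for $i_g$. A fair bit $\beta_g$ decides which of the two is used. This does not change the distribution of the wiring.

Let $X_g^0,X_g^1$ be the two possible vectors, and let $\theta_g=(i_g,X_g^0,X_g^1)$. Distinct objects have independent labels. So, given $y$, the pairs $(\theta_g,R_g)$ are independent, and each is distributed as a random twin with its set $R$.

\paragraph{Marking gadgets.}
Let $\delta=h^{-3}$, and define $\gamma$ for $f=\varphi(y,\cdot)$. If $\gamma(\theta_g)<\delta$, we \emph{mark} $g$ with probability $\delta$. If $\gamma(\theta_g)\ge\delta$ and both $(X_g^0,R_g)$ and $(X_g^1,R_g)$ are quiet, we mark $g$ with probability $\delta/\gamma(\theta_g)$. In the remaining case $g$ is unmarked. This rule has two properties.
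\begin{enumerate}
\item[(a)] Given all the twins and the labels of hubs and connectors, the gadgets are marked independently with probability exactly $\delta$.
\item[(b)] By Prop.~\ref{p:quiet}, the probability that $g$ is marked and its hub row is not quiet is at most $h^{-16}$.
\end{enumerate}

Let $\Theta$ consist of the frame, all the above choices except the bits $\beta_g$ of marked gadgets, and an independent uniform blank label $z_0^0$. Given $\Theta$, the omitted bits are independent and fair. The distribution of $\Theta$ is the same for $U$ and $U'$. By convexity, it suffices to bound
\begin{equation}\label{e:goal}
\E_\Theta\tv{\law(S_v\mid\Theta,U)-\law(S_v\mid\Theta,U')}.
\end{equation}

\paragraph{Removing the messages of the gadgets.}
For each marked gadget $g$, replace $Z_g$ by an independent sample from its distribution $P_Y^-$. The variables $Z_g$ are independent given the frame and the hub rows. By (b) and Prop.~\ref{p:mask}, the replacement moves each of the two distributions in \eqref{e:goal} by at most $Q\cdot2h^{-16}=2h^{-4}$ in expectation.

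After the replacement, given $\Theta$, the messages of all gadgets are independent of $M_v$ and have the same distribution for $U$ and $U'$. So \eqref{e:goal} is at most $4h^{-4}+\E\,\eta$, where
\[
\eta=\tv{\law(M_v\mid\Theta,U)-\law(M_v\mid\Theta,U')}.
\]

\paragraph{The real edge is one of many.}
Let $q$ be the number of marked gadgets, and renumber them $1,\dots,q$. For $g\in[q]$, let $(z_g^0,z_g^1)$ be the two possible labels at the port $i_g$. Let $z_0^1$ be the label of $u$. Then
\[
M_v=\varphi\bigl(y,\ (\Lambda,z_0^{\beta_0},z_1^{\beta_1},\dots,z_q^{\beta_q})\bigr),
\]
where $\beta_0=0$ for $U$ and $\beta_0=1$ for $U'$. The list $\Lambda$ contains the labels of all other neighbours of $v$, and it is determined by $\Theta$. Thus $\eta$ is a function of $y$, $\Lambda$ and the $q+1$ pairs.

Condition on $y$, $\Lambda$ and the marks. By (a), the pairs with indices $1,\dots,q$ are independent and uniform in $[2N]^2$. The pair with index $0$ is independent of them and uniform in a quarter of $[2N]^2$. Hence the expectation of $\eta$ is at most $4$ times its expectation in the experiment in which all $q+1$ pairs are uniform.

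In that experiment, let $\beta_0$ be a fair bit too. The value of $\varphi$ does not depend on the order of the list, so the indices $0,\dots,q$ are symmetric. Fact~\ref{f:info}(i) gives $\Info(\beta_0;M_v\mid\text{pairs})\le L/(q+1)$. The distance between two distributions is twice the distance of either from their average. By Fact~\ref{f:info}(ii), the expectation of $\eta$ in that experiment is at most $2\sqrt{L/(q+1)}$.

Finally, $q$ is binomial with parameters $Q$ and $\delta$, so $\E[1/(q+1)]\le1/(\delta Q)=h^{-9}$. By Jensen's inequality, $\E\,\eta\le8\sqrt{Lh^{-9}}\le8h^{-4}$. So \eqref{e:goal} is at most $12h^{-4}\le h^{-3}$. \qed

\medskip
This completes the proof of Lemma~\ref{l:merge}, and with it the proof of Theorem~\ref{t:lower}.

\section{MST in $O(\log^{2/3}n)$ rounds}

In this section the bandwidth is $O(\log n)$. To \emph{announce} an edge means to broadcast its ends and its weight. An edge set is \emph{locally known} if each node knows which of its edges belong to it. The algorithm consists of two parts.

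\begin{lemma}\label{l:degree}
Let $2\le s\le n$. In $O(\log n/\log s)$ rounds one can compute edge sets $P,H\subseteq E$ such that, whp, $\MSF(E)\subseteq P\cup H$ and $H$ has maximum degree $O(s^2\log^4n)$. The set $P$ is known to all nodes, and $H$ is locally known.
\end{lemma}

\begin{lemma}\label{l:small}
Let $H$ be a locally known edge set with maximum degree at most $\Delta$, where $\Delta\ge2$ is a known power of two. Then $\MSF(H)$ can be made known to all nodes in $O(\log\Delta\,(\log\Delta+\log\log n))$ rounds, whp.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Apply Lemma~\ref{l:degree} with $s=2^{\lfloor\log^{1/3}n\rfloor}$. Then apply Lemma~\ref{l:small} to $H$, with $\log\Delta=O(\log^{1/3}n)$. Each part takes $O(\log^{2/3}n)$ rounds. Every node computes $\MSF(E)=\MSF(P\cup\MSF(H))$ locally.
\end{proof}

\subsection{Degree reduction}

We prove Lemma~\ref{l:degree}. The algorithm maintains a locally known set of \emph{live} edges and a public set of \emph{centers}. Each node $v$ with a live edge has a publicly known center $z(v)$. Initially all edges are live, all nodes are centers, and $z(v)=v$. The set $P$ consists of all announced edges. We repeat Algorithm~\ref{a:phase} $\Theta(\log n/\log s)$ times. Each execution takes $O(1)$ rounds.

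\begin{algorithm}
\caption{One phase of degree reduction}\label{a:phase}
\begin{algorithmic}[1]
\State Each center survives with probability $1/s$ and broadcasts the outcome.
\State Each node $v$ announces its lightest live edge $vu$ such that $z(u)$ survives. Let $\tau(v)$ be its weight and $z'(v)=z(u)$. If there is no such edge, $\tau(v)=\infty$.\label{st:tau}
\State Call a live edge $uv$ \emph{low} if $w(uv)<\min\{\tau(u),\tau(v)\}$, and \emph{high} otherwise.
\State Each node $v$ with a high edge announces its lightest high edge $vu$. Let $z''(v)=z'(v)$ if $w(vu)\ge\tau(v)$, and $z''(v)=z'(u)$ otherwise.\label{st:high}
\State Each node $v$ with a low edge picks a uniform element $x$ of the set $\{z(u):vu\text{ is low}\}$. It announces its lightest low edge $vu$ with $z(u)=x$.\label{st:random}
\State A low edge $uv$ is \emph{discarded} if a lighter edge $u'v'$ with $\{z(u'),z(v')\}=\{z(u),z(v)\}$ was announced in step~\ref{st:random}. All other low edges are added to $H$.
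\State Low edges and announced edges cease to be live. Only surviving centers remain, and $z\gets z''$.
\end{algorithmic}
\end{algorithm}

\begin{fact}\label{f:walk}
Between phases, the following holds for every live edge $e$ and each of its ends $v$. The node $z(v)$ is a center, and $P$ contains a walk from $v$ to $z(v)$ whose edges are all lighter than $e$.
\end{fact}

\begin{proof}
Initially the walks are empty. Suppose that the statement holds before a phase. After step~\ref{st:tau}, each $v$ with $\tau(v)<\infty$ has a walk in $P$ to the surviving center $z'(v)$, with weights at most $\tau(v)$.

Let $vu$ be announced by $v$ in step~\ref{st:high}. As it is high, $w(vu)\ge\tau(v)$ or $w(vu)\ge\tau(u)$. In both cases $v$ has a walk in $P$ to $z''(v)$ with weights at most $w(vu)$. Every edge of $v$ which remains live is high and unannounced, so it is heavier than $vu$.
\end{proof}

By Fact~\ref{f:walk}, the ends of a discarded edge $uv$ are joined by a walk of lighter edges, which passes through $z(u)$, the edge $u'v'$ and $z(v)$. So discarded edges are not in $\MSF(E)$. After $\Theta(\log n/\log s)$ phases no center remains, whp. Then, by Fact~\ref{f:walk}, no edge is live. Thus $\MSF(E)\subseteq P\cup H$.

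It remains to bound the degree of $H$. Fix a phase, and let $\sigma=\lceil cs\ln n\rceil$ for a large constant $c$. For a node $v$, order the distinct centers $z(u)$ of its live neighbours by the lightest corresponding live edge $vu$. Low edges of $v$ correspond only to centers which precede the first surviving one. So, whp, every node picks among at most $\sigma$ centers in step~\ref{st:random}. Condition on an outcome of the first step with this property.

Fix $v$ and a center $x$. Let $vu_1,vu_2,\dots$ be the low edges with $z(u_j)=x$, in increasing order of weight. Each $u_j$ picks $z(v)$ with probability at least $1/\sigma$, independently. If it does, it announces an edge of weight at most $w(vu_j)$ with the same pair of centers, and all later edges of the list are discarded. Therefore, whp, only $O(\sigma\log n)$ edges of each list enter $H$. A phase thus adds $O(\sigma^2\log n)$ edges at each node, and there are $O(\log n)$ phases. \qed

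\subsection{Graphs of small degree}

We prove Lemma~\ref{l:small}. Let $\lambda=\log\Delta$ and $k=5\lambda+10$.

Every edge gets $\lambda$ fair coins, known to all nodes. To generate the $i$th coins, each node broadcasts $k$ random elements of a binary field of size $\Theta(n^2)$, large enough to index all pairs of nodes. These are the coefficients of a polynomial of degree less than $kn$. The coin of an edge is the first bit of the value of the polynomial at its index. The $i$th coins are $kn$-wise independent, and different values of $i$ are independent. This takes $O(\lambda k)$ rounds.

Let $H_\lambda=H$. Let $H_{i-1}$ consist of the edges of $H_i$ whose $i$th coin is heads. Put $F_0=H_0$. For $i\ge1$, let $F_i$ consist of the edges of $H_i$ whose ends are not joined by a walk of lighter edges of $H_{i-1}$. Then $\MSF(F_i)=\MSF(H_i)$. Moreover, $F_i$ is locally known once $\MSF(H_{i-1})$ is public. We compute $\MSF(F_0),\dots,\MSF(F_\lambda)$ in this order.

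The \emph{core} of $F_i$ is what remains after repeatedly deleting nodes of degree less than $2k$. The next fact applies the argument of \cite{KKT95} to every connected set of nodes, with a union bound as in graph shattering \cite{BEPS16}.

\begin{fact}\label{f:core}
Whp, for every $i$, each connected component of the core of $F_i$ has $O(\log n)$ nodes.
\end{fact}

\begin{proof}
Fix a set $U$ of $u$ nodes, and let $t=ku\le kn$. We show that $F_i$ has at least $t$ edges inside $U$ with probability at most $e^u(3/4)^t$.

For $i=0$, there are at most $\Delta u/2$ candidate edges. They are present with probability $1/\Delta$ each, $t$-wise independently. So the probability is at most $(u/2)^t/t!\le e^u2^{-t}$.

For $i\ge1$, condition on $H_i$ and scan its edges inside $U$ in increasing order of weight. Call an edge \emph{critical} if its ends are not joined by earlier critical edges with heads. Look at the $i$th coin of an edge only if the edge is critical. All edges of $F_i$ inside $U$ are critical. The critical edges with heads form a forest, so there are fewer than $u$ of them. Whether $t$ critical edges occur is decided after looking at no more than $t$ coins, so this event has the same probability as with fully independent coins. That probability is at most $\Pr[\mathrm{Bin}(t,1/2)<u]\le2^u(3/4)^t$.

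A component of the core with $u$ nodes has at least $ku$ edges and is connected in $H$. At most $n\Delta^{2u}$ sets of $u$ nodes are connected in $H$, as each is the node set of a walk of length $2u-2$. Since $e\Delta^2(3/4)^k\le1/2$, a component of size $u$ exists with probability at most $n2^{-u}$. We sum over $i$ and over $u\ge c\log n$, for a large constant $c$.
\end{proof}

To compute $\MSF(F_i)$, we use the method of \cite{BMNRST11}. Each node broadcasts its degree in $F_i$ and the first $2k$ power sums of the IDs of its neighbours, modulo a fixed prime in $(n,2n]$. This takes $O(k)$ rounds. If a node has degree less than $2k$, Newton's identities give the polynomial whose roots are its neighbours. Everybody can then delete this node and update the degrees and sums of its neighbours. By repeating this locally, all nodes learn the node set of the core and all edges of $F_i$ outside the core.

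The core is now locally known, and we run Bor\r{u}vka's algorithm on it. In each round, every node announces its lightest core edge leaving its current fragment, and every fragment takes the lightest edge announced by its members. By Fact~\ref{f:core}, $O(\log\log n)$ rounds suffice, whp. The resulting forest and the edges outside the core determine $\MSF(F_i)$.

Each of the $\lambda+1$ values of $i$ takes $O(\lambda+\log\log n)$ rounds, which proves the lemma. \qed

\section{Conclusions}

We have shown that the constant round complexity of connectivity and MST in the congested clique depends on unicast communication. With broadcast and public randomness, a constant number of rounds is possible for connectivity at bandwidth $O(\log^3n)$ and impossible at bandwidth $o(\log^3n)$.

At bandwidth $O(\log n)$, our bounds for randomized MST are $\Omega(\log\log n)$ and $O(\log^{2/3}n)$ rounds. We have not closed this gap. The upper bound is a balance between two parts, so a faster algorithm for graphs of degree $2^{\log^{1/3}n}$ and above is a natural place to look for an improvement.

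\end{document}
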